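\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,tabularx}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\hth}{\hat{\bm{\theta}}}
\newcommand{\tth}{\tilde{\bm{\theta}}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\RD}{\mathcal{R}^{D}}
\newcommand{\RB}{\mathcal{R}^{B}}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Low}{Low}
\DeclareMathOperator{\Diag}{Diag}

\title{A Short Proof of the Safe Screening Bounds\\ for Unbalanced Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Safe Screening for KL-penalized Unbalanced Optimal Transport (UOT) rests on a theorem of Su, Fang and Kasai, which confines the dual optimum to a computable box on which the dual objective is strongly concave. This paper gives a short, self-contained proof. The dual objective is affine in the input masses, and the dual constraints do not involve them. As a result, their bound is exactly weak duality after one mass has been replaced by the smoothing constant. The argument also justifies the strict inequalities in the theorem and shows that the center of the safe ellipse need not be projected onto the box. Other replacement values give a box that shrinks to the optimum with the duality gap.
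\end{abstract}

\section{INTRODUCTION}

Optimal transport (OT) compares two distributions through the cheapest way of moving one onto the other. When the total masses differ, {\it unbalanced optimal transport} (UOT) charges for violated marginals, most often through the Kullback--Leibler (KL) divergence \cite{LMS}.

A plan between $n$ and $m$ points has $nm$ entries, so large instances are expensive. Entropic scaling algorithms \cite{CPSV} are fast but return dense plans. Other solvers exploit sparsity, through a regression formulation \cite{Chapel}, a network simplex method \cite{ACR}, or a priori bounds on the optimal marginals and a truncated cost \cite{ARSS}.

{\it Safe Screening} \cite{EVR} certifies, while a solver is running, that certain entries vanish at the optimum. Su, Fang and Kasai \cite{SFK} brought it to UOT. The obstacle for the KL penalty is that the dual objective is not strongly concave. Their main theorem \cite[Theorem~9]{SFK} overcomes this by bounding every coordinate of the dual optimum, which leads to local strong concavity and to a safe ellipse \cite[Theorem~8]{SFK}. The only proof of these bounds that we know is the original one. It deletes one dual coordinate, identifies the rest as the dual of a smaller problem, obtains a transcendental inequality for the deleted coordinate, and relaxes that inequality until it can be solved.

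This paper keeps every coordinate and changes a single number: the mass $y_j$ becomes the smoothing constant $\epsilon$. {\bf Table~\ref{tab:compare}} compares the two arguments. Our contributions are the following.
\begin{itemize}
\item We prove the bounds of \cite[Theorem~9]{SFK}, with the same formula, by one application of weak duality ({\bf Section~\ref{sec:bounds}}). No convex conjugate, strong duality, optimal plan or relaxation step is involved.
\item We prove that the bounds are well defined and strict, and that the dual point used to compute the box lies in the box. That point can serve directly as the center of the ellipse ({\bf Section~\ref{sec:region}}).
\item We show that other replacement values give bounds that hold for every $\epsilon\ge0$ and converge to the optimum. The original bounds have neither property ({\bf Section~\ref{sec:examples}}).
\end{itemize}

\begin{table}[t]
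\caption{The two proofs of the dual bounds.}
\label{tab:compare}
\smallskip
\small
\begin{tabularx}{\textwidth}{@{}lXX@{}}
\toprule
Step & Su, Fang and Kasai \cite{SFK} & This paper\\
\midrule
Duality & Fenchel--Rockafellar theorem, with two conjugates & Weak duality, from $e^x\ge1+x$\\
Comparison problem & Smaller, with a new index matrix and its own optimal plan & Same matrix and dual region, one mass changed\\
Inequality for $\hat\theta_j$ & Involves $e^{-\hat\theta_j}$ and $\epsilon\hat\theta_j$, then relaxed & Linear in $e^{-\hat\theta_j}$\\
Strictness & Asserted & Proved\\
Center of the ellipse & Projected onto the box & Already in the box\\
\bottomrule
\end{tabularx}
\end{table}

\section{PRELIMINARIES}

We write $[n]=\{1,\dots,n\}$. Vectors and matrices are bold, and inequalities between vectors hold coordinatewise. The all-ones vector in $\R^n$ is $\vec 1_n$, and $s_+=\max(s,0)$. For $z,r>0$, put
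\[
\kl(z,r)=z\ln(z/r)-z+r .
\]
As usual, $\kl(0,r)=r$ for $r\ge0$, and $\kl(z,0)=+\infty$ for $z>0$.

\subsection{Unbalanced Optimal Transport}

A {\it plan} is a nonnegative $n\times m$ matrix, stored as a vector $\vec t$ with entries indexed by $p=(u,v)\in[n]\times[m]$. For $j\in[n+m]$, {\it line $j$} means row $j$ if $j\le n$ and column $j-n$ otherwise. The {\it index matrix} $\mat X\in\R^{(n+m)\times nm}$ sends a plan to its line sums. Thus its column $\vec x_p$ has ones in positions $u$ and $n+v$, and zeros elsewhere.

Fix costs $\vec c\ge\vec0$, a weight $\lambda>0$ and a smoothing constant $\epsilon\ge0$. For a vector of masses $\vec r\in\R_+^{n+m}$, the KL-penalized objective is
\[
P_{\vec r}(\vec t)=\lambda\vec c^T\vec t+\sum_{i=1}^{n+m}\kl\bigl((\mat X\vec t)_i+\epsilon,\;r_i\bigr).
\]
The UOT problem of \cite{SFK} is to minimize $P:=P_{\vec y}$ over all plans, where $\vec y$ lists the source and target masses. We take every $y_i>0$. This loses nothing: a zero mass makes $P$ identically infinite if $\epsilon>0$, and forces its line to vanish if $\epsilon=0$.

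\subsection{Strong Concavity}

\begin{definition}[Local Blockwise Strong Concavity]
Let $\mat L$ be diagonal and positive definite. A differentiable function $f$ is $\mat L$-blockwise strongly concave on a set $\mathcal G$ if, for all $\veta,\veta'\in\mathcal G$,
\begin{equation}
\label{eq:sc}
f(\veta')\le f(\veta)+\nabla f(\veta)^T(\veta'-\veta)-\tfrac12(\veta'-\veta)^T\mat L(\veta'-\veta).
\end{equation}
\end{definition}

\section{SAFE SCREENING FOR KL-PENALIZED UOT}

Gap Safe rules \cite{NFGS} turn strong concavity of the dual into a ball containing the dual optimum. Smaller balls are available when the loss has a globally Lipschitz gradient \cite{RYU}. Dantas, Soubies and F\'evotte \cite{DSF} showed that strong concavity is needed only on a set containing the optimum and the center, and they later refined the radius in closed form for two losses \cite{DSF2}. For UOT, the task is to find such a set.

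We first record the dual problem, then state the bounds, and finally build the safe region. All proofs are in {\bf Appendix~\ref{app:proofs}}, and none of them relies on a cited result.

\subsection{Dual Problem and Feasible Region}

The dual objective and the dual feasible region are
\[
D_{\vec r}(\veta)=\sum_{i=1}^{n+m}\bigl[r_i(1-e^{-\eta_i})-\epsilon\eta_i\bigr],
\qquad
\RD=\{\veta\in\R^{n+m}\mid \mat X^T\veta\le\lambda\vec c\}.
\]
We write $D=D_{\vec y}$ and $\Gap(\vec t,\veta)=P(\vec t)-D(\veta)$. The following two facts are standard; see \cite{LMS} for the general theory.

\begin{lem}[Weak Duality]
\label{lem:weak}
For every $\vec r\ge\vec0$, every plan $\vec t$ and every $\veta\in\RD$, we have $D_{\vec r}(\veta)\le P_{\vec r}(\vec t)$.
\end{lem}

\begin{lem}[Screening Principle]
\label{lem:opt}
An optimal plan exists, and $D$ has a unique maximizer $\hth$ on $\RD$. If $\vec x_p^T\hth<\lambda c_p$, then $\hat t_p=0$ in every optimal plan $\hat{\vec t}$.
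\end{lem}

{\bf Lemma~\ref{lem:opt}} explains why one wants to locate $\hth$. The proof of the bounds uses only {\bf Lemma~\ref{lem:weak}} and the definition of $\hth$ as a maximizer.

\subsection{Mass Replacement}
\label{sec:bounds}

Fix a plan $\vec t$ and a point $\vth\in\RD$. Let $\vec t^j$ be $\vec t$ with line $j$ set to zero. The quantities introduced in \cite{SFK} are
\begin{gather*}
P^j(\vec t)=\lambda\vec c^T\vec t^j+\sum_{i\ne j}\kl\bigl((\mat X\vec t^j)_i+\epsilon,\;y_i\bigr),
\qquad K^j=D(\vth)-P^j(\vec t),\\
\underline\theta_j=\Low(\vth,j)=\ln\frac{\epsilon-y_j}{K^j-y_j+\epsilon}.
\end{gather*}
The corresponding upper bounds are
\begin{equation}
\label{eq:upper}
\overline\theta_u=\min_{v\in[m]}\bigl(\lambda c_{(u,v)}-\underline\theta_{n+v}\bigr),
\qquad
\overline\theta_{n+v}=\min_{u\in[n]}\bigl(\lambda c_{(u,v)}-\underline\theta_u\bigr),
\end{equation}
and the box is $\RB=\{\veta\mid\underline{\vth}\le\veta\le\overline{\vth}\}$. We will bound the whole set
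\[
\mathcal S(\vth)=\{\veta\in\RD\mid D(\veta)\ge D(\vth)\},
\]
which contains both $\vth$ and $\hth$.

\begin{thm}[Bounds on the Dual Optimum]
\label{thm:main}
Suppose that $\epsilon<y_j$ for all $j$. For every plan $\vec t$ and every $\vth\in\RD$, each $\Low(\vth,j)$ is a well-defined real number, $\mathcal S(\vth)\subseteq\RB$, and
\[
\underline\theta_j<\hat\theta_j<\overline\theta_j\qquad\text{for all }j\in[n+m].
\]
The lower bound on coordinate $j$ needs $\epsilon<y_j$ for that index only.
\end{thm}

In the notation $\hth=(\hat{\vec\alpha},\hat{\vec\beta})$ of \cite{SFK}, this gives $\hat\beta_v>\underline\beta_v=\Low(\vth,n+v)$ and $\hat\alpha_u<\min_v(\lambda c_p-\underline\beta_v)$, which is their Theorem~9. Their display puts an unspecified upper bound between the last two quantities, and the midpoint will serve. The hypotheses $\vth\in\RD$ and $\epsilon<y_j$ are left unstated there. {\bf Section~\ref{sec:examples}} shows that neither can be dropped.

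The idea is to replace $y_j$ by $\epsilon$. An empty line $j$ then incurs no penalty, so $P^j(\vec t)$ is an ordinary primal value. Meanwhile the dual objective drops by exactly $(y_j-\epsilon)(1-e^{-\eta_j})$. As a function of $K^j$, the formula for $\Low$ is just the inverse of this expression.

Comparing with $P^j$ by weak duality, and passing to upper bounds by Eq.~(\ref{eq:upper}), are ideas of \cite{SFK}. Those authors liken their deletion to setting $y_j=0$, and for $\epsilon=0$ both proofs reach the same non-strict inequality. Testing a dual optimum in a perturbed problem is the classical sensitivity argument \cite[Section~5.6]{BV}. For strictness we use the translation invariance of $\RD$, which is exploited algorithmically in \cite{SVP}.

\subsection{Safe Region Construction}
\label{sec:region}

Once $\hth$ is bounded above, the usual Gap Safe argument \cite{NFGS,DSF} applies.

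\begin{thm}[Local Strong Concavity and Safe Ellipse]
\label{thm:ellipse}
Let $\vec h\in\R^{n+m}$ satisfy $\vec h\ge\hth$, and put $L_i=y_ie^{-h_i}$ and $\mat L=\Diag(L_1,\dots,L_{n+m})$. Then $D$ is $\mat L$-blockwise strongly concave on $\{\veta\mid\veta\le\vec h\}$. For every plan $\vec t$ and every $\tth\in\RD$ with $\tth\le\vec h$,
\begin{equation}
\label{eq:ellipse}
(\hth-\tth)^T\mat L(\hth-\tth)\le2\Gap(\vec t,\tth).
\end{equation}
Consequently, the entry $p=(u,v)$ vanishes in every optimal plan whenever
\begin{equation}
\label{eq:test}
\vec x_p^T\tth+\sqrt{2\Gap(\vec t,\tth)\bigl(L_u^{-1}+L_{n+v}^{-1}\bigr)}<\lambda c_p .
\end{equation}
\end{thm}

The choice $\vec h=\overline{\vth}$ gives the matrix $\mat L$ of \cite{SFK}, strong concavity on $\RB\cap\RD$, and their Gap-Ellipse for every center in that set. By {\bf Theorem~\ref{thm:main}}, $\vth$ itself is such a center, so no projection onto the box is needed. The dome and two-hyperplane cuts of \cite[Theorems~10 and~11]{SFK} are nonnegative combinations of the constraints defining $\RD$, so intersecting the ellipse with them remains safe.

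This completes the result of \cite{SFK}. Letting the replacement mass range over all positive values gives the following addition.

\begin{thm}[Shrinking Box]
\label{thm:shrink}
Let $\epsilon\ge0$ be arbitrary. For a plan $\vec t$ and $\vth\in\RD$, put $z_j=(\mat X\vec t)_j+\epsilon$ and $G=\Gap(\vec t,\vth)$. Every $\veta\in\mathcal S(\vth)$ satisfies $\bigl|\sqrt{y_je^{-\eta_j}}-\sqrt{z_j}\bigr|\le\sqrt G$ for all $j$. Equivalently,
\begin{equation}
\label{eq:shrink}
\ln\frac{y_j}{(\sqrt{z_j}+\sqrt G)^2}\;\le\;\eta_j\;\le\;\ln\frac{y_j}{(\sqrt{z_j}-\sqrt G)_+^2},
\end{equation}
where the right side is $+\infty$ if $z_j\le G$. Both sides tend to $\hat\theta_j$ as $G\to0$.
\end{thm}

Inserting these lower bounds in Eq.~(\ref{eq:upper}) always gives finite upper bounds on $\mathcal S(\vth)$. Hence {\bf Theorem~\ref{thm:ellipse}} can be used with center $\vth$ for every $\epsilon\ge0$. We do not claim the underlying estimate as new: it also follows from the Fenchel--Young decomposition of the gap \cite[Theorem~1 and Appendix~B.4]{AD}.

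\subsection{Computational Cost}

Emptying a row changes only that row's cost and sum, together with the $m$ column sums, and likewise for a column. All the values $P^j(\vec t)$, the box and the tests in Eq.~(\ref{eq:test}) therefore cost $O(nm)$ in total, as in \cite{SFK}. The bounds in Eq.~(\ref{eq:shrink}) cost $O(n+m)$ once the line sums and the gap are known.

\section{EXAMPLES}
\label{sec:examples}

All three examples have $n=m=1$, $\vec c=0$ and $\vec y=(1,1)$. Thus $\RD=\{\eta_1+\eta_2\le0\}$, and $P^j(\vec t)=\kl(\epsilon,1)$ for every plan.

\paragraph{Necessity of Dual Feasibility.}
Let $\epsilon=0$, so that $\hth=\vec0$. The infeasible point $\vth=(\ln4,\ln4)$ gives $K^j=1/2$ and $\Low(\vth,j)=\ln2>\hat\theta_j$.

\paragraph{Necessity of $\epsilon<y_j$.}
For $\epsilon=1$ the numerator in $\Low$ vanishes. For $\epsilon=2$, the unconstrained maximizer $(-\ln2,-\ln2)$ of $D$ is feasible and so equals $\hth$. Taking $\vth=\hth$ gives $K^j=2\ln2-1$ and $\Low(\vth,j)=-\ln(2\ln2)>\hat\theta_j$.

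\paragraph{Box Comparison.}
Let $\epsilon=0$ and take the optimal pair $\vec t=1$, $\vth=\vec0$. Then $K^j=-1$ and $\RB=[-\ln2,\ln2]^2$, although the gap is zero. The resulting $L_j=1/2$ is half the curvature at $\hth$. Eq.~(\ref{eq:shrink}) gives the single point $\hth$ and $L_j=1$.

\section{CONCLUSION}

The dual bounds of Su, Fang and Kasai are weak duality for the problem in which one mass equals $\epsilon$. This observation accounts for their formula and reduces its derivation to one inequality. With a one-dimensional optimality condition and Taylor's formula, it yields the strict bounds, the local strong concavity and the safe ellipse.

\appendix

\section{PROOFS}
\label{app:proofs}

The first two subsections form the complete proof of the main theorem.

\subsection{Proof of Lemma~\ref{lem:weak}}
\begin{proof}
For $z,r\ge0$ and $s\in\R$, we have $\kl(z,r)\ge r(1-e^{-s})-zs$, with equality if $z=re^{-s}$. This is immediate if $zr=0$. Otherwise the difference is $z(e^x-1-x)$, where $x=\ln(r/z)-s$. Summing over $(z,r,s)=((\mat X\vec t)_i+\epsilon,\,r_i,\,\eta_i)$ gives
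\[
P_{\vec r}(\vec t)\;\ge\;D_{\vec r}(\veta)+\vec t^T(\lambda\vec c-\mat X^T\veta)\;\ge\;D_{\vec r}(\veta).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $\vec r$ be $\vec y$ with $y_j$ replaced by $\epsilon$. Since $\kl(\epsilon,\epsilon)=0$, we have $P^j(\vec t)=P_{\vec r}(\vec t^j)$. For $\veta\in\mathcal S(\vth)$, {\bf Lemma~\ref{lem:weak}} gives
\begin{equation}
\label{eq:key}
K^j=D(\vth)-P_{\vec r}(\vec t^j)\;\le\;D(\veta)-D_{\vec r}(\veta)=(y_j-\epsilon)(1-e^{-\eta_j}).
\end{equation}
That is, $0<(y_j-\epsilon)e^{-\eta_j}\le y_j-\epsilon-K^j$. So $\underline\theta_j$ is well defined and $\eta_j\ge\underline\theta_j$.

If equality held in Eq.~(\ref{eq:key}) at $\veta=\hth$, then $D_{\vec r}(\hth)=P_{\vec r}(\vec t^j)$, so $\hth$ would maximize both $D$ and $D_{\vec r}$ on $\RD$. The vector $\vec d=(\vec1_n,-\vec1_m)$ satisfies $\mat X^T\vec d=\vec0$, so $\hth+\R\vec d\subseteq\RD$, and both functions would have zero derivative at $\hth$ along $\vec d$. But their difference has derivative $\pm(y_j-\epsilon)e^{-\hat\theta_j}\ne0$. Hence $\hat\theta_j>\underline\theta_j$.

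The constraints $\eta_u+\eta_{n+v}\le\lambda c_{(u,v)}$ now give the upper bounds in Eq.~(\ref{eq:upper}), strictly when $\veta=\hth$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:opt}}
\begin{proof}
The function $P$ is continuous and coercive on $\R_+^{nm}$, so it has a minimizer. Let $\hat{\vec t}$ be any minimizer and put $\hat z_i=(\mat X\hat{\vec t})_i+\epsilon$. Since $\partial_z\kl(z,y_i)=\ln(z/y_i)$, a value $\hat z_i=0$ would give $P$ the right derivative $-\infty$ in each entry of line $i$. Thus $\hat z_i>0$, and we may set $\eta_i=\ln(y_i/\hat z_i)$.

The partial derivative of $P$ in $t_p$ at $\hat{\vec t}$ is $\lambda c_p-\vec x_p^T\veta$. By minimality it is nonnegative, and it is zero when $\hat t_p>0$. Hence $\veta\in\RD$, and for $(\vec y,\hat{\vec t},\veta)$ both inequalities displayed in the proof of {\bf Lemma~\ref{lem:weak}} are equalities. So $\veta$ maximizes $D$ on $\RD$. As $D$ is strictly concave and $\RD$ is convex, this maximizer $\hth$ is unique and does not depend on $\hat{\vec t}$. We have shown that $\hat t_p>0$ forces $\vec x_p^T\hth=\lambda c_p$.
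\end{proof}

\subsection{Proof of Theorem~\ref{thm:ellipse}}
\begin{proof}
On the convex set $\{\veta\le\vec h\}$ we have $-\nabla^2D(\veta)=\Diag(y_ie^{-\eta_i})\succeq\mat L$, so Taylor's formula gives Eq.~(\ref{eq:sc}). Since $\hth$ maximizes $D$ on the segment from $\hth$ to $\tth$, we have $\nabla D(\hth)^T(\tth-\hth)\le0$. Eq.~(\ref{eq:sc}) and {\bf Lemma~\ref{lem:weak}} then yield
\[
\tfrac12(\hth-\tth)^T\mat L(\hth-\tth)\le D(\hth)-D(\tth)\le\Gap(\vec t,\tth).
\]
This is Eq.~(\ref{eq:ellipse}). By the Cauchy--Schwarz inequality, $\vec x_p^T\hth$ is at most the left side of Eq.~(\ref{eq:test}), and {\bf Lemma~\ref{lem:opt}} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shrink}}
\begin{proof}
Put $w=y_je^{-\eta_j}$. For $\rho>0$, let $\vec r$ be $\vec y$ with $y_j$ replaced by $\rho y_j$. By {\bf Lemma~\ref{lem:weak}},
\[
0\le P_{\vec r}(\vec t)-D_{\vec r}(\veta)=\Gap(\vec t,\veta)-z_j\ln\rho+(\rho-1)w .
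\]
Since $\Gap(\vec t,\veta)\le G$ and $\ln\rho\ge1-1/\rho$, we get $G\ge z_j+w-z_j/\rho-\rho w$. The supremum of the right side over $\rho>0$ is $(\sqrt{z_j}-\sqrt w)^2$, which proves the bounds. Taking $\veta=\hth$ shows that $z_j\to y_je^{-\hat\theta_j}>0$ as $G\to0$, which proves the convergence.
\end{proof}

\section{Discussion and Perspectives}

\subsection{Two Steps of the Original Argument}

The proof of the ellipse in \cite{SFK} assumes $\nabla D(\hth)=\vec0$. By the proof of {\bf Lemma~\ref{lem:opt}}, this gradient equals $\mat X\hat{\vec t}$, which vanishes only for the zero plan. The one-sided condition used above is enough, and it proves Eq.~(\ref{eq:ellipse}) for any dual objective satisfying Eq.~(\ref{eq:sc}) and weak duality.

The relaxation step in \cite{SFK} appeals to the monotonicity of $s\mapsto y_j(1-e^{-s})-\epsilon s$, which is not increasing on all of $\R$ when $\epsilon>0$. The non-strict form of that step can be justified by $s\ge1-e^{-s}$. Eq.~(\ref{eq:key}) makes the step unnecessary.

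\subsection{Limitations}

We have not revisited the Shifting Projection or the closed-form two-hyperplane test of \cite{SFK}, on which the bounds do not depend. We report no timings, so the effect of {\bf Theorem~\ref{thm:shrink}} on a solver remains to be measured. Since both boxes contain $\mathcal S(\vth)$, an implementation may use their intersection.

\end{document}
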